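\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\AF}{\mathrm{AF}}

\title[OSP and the Signature Rank of Analytic Models]{Optimal Stopping in Analytic Diffusion Models: a Sharp Bound on the Signature Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

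\begin{abstract}
Higher rank signatures describe a stochastic process together with its filtration. For general filtrations, the rank needed to determine the value of an Optimal Stopping Problem grows with the number of exercise dates, and in continuous time no finite rank is enough. We prove that this hierarchy collapses at every analytic diffusion model. Let $X$ be an analytic function of a non--exploding solution, with deterministic initial value, of an analytic stochastic differential equation driven by $k$ Brownian motions. Let $d<k$ be the rank of the volatility of its martingale coordinates. Then expected signatures of rank $\lceil (k-d)/2\rceil+1$, taken over all finite grids, determine the full adapted distribution of $X$ in the Brownian filtration, among all filtered processes. Their convergence, together with convergence in law, implies convergence of American option prices for bounded continuous payoffs. The state dimension is arbitrary, and no ellipticity or observability is assumed. The bound is attained for all $k>d$, and for $C^\infty$ coefficients there is no bound even when $k=1$. The proof identifies the required rank with the number of layers of compound options that complete the market.
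\end{abstract}

\maketitle

\section{Introduction}

The prediction process $\hat X_t=\PP[X\in\cdot\,|\F_t]$ was used by Aldous \cite{Ald81} in 1981 to compare stochastic processes together with their filtrations. Hoover and Keisler \cite{HK84} iterated the construction. They obtained the adapted distributions of rank $r=0,1,2,\dots$, where rank $0$ is the law and rank $r$ records all quantities built from $r$ nested conditional expectations. Bonnier, Liu and Oberhauser \cite{BLO23} showed that, on a finite time grid $I$, the rank $r$ distribution is encoded by the expected signature of rank $r+1$. This gives a Maximum Mean Discrepancy (MMD) $\D^{r+1}_I$ for each rank. Building on \cite{Sal21}, Horvath, Lemercier, Liu, Lyons and Salvi \cite{HLLLS23} used these distances in a kernel regression for the value of the Optimal Stopping Problem (OSP),
$$
v(\X)=\sup\{\E[\gamma(\tau,X_\tau)]:\ \tau\le T \text{ is an $(\F_t)$--stopping time}\}.
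$$

Each further rank adds a layer of conditional kernel mean embeddings to their algorithm, so one would like to know which rank a given model requires. Two answers are available. For natural filtrations, rank $1$ is enough \cite{BBBE20,BBPSZ25}. For general filtrations on $N+1$ dates, rank $N$ is enough, and no bound independent of $N$ exists \cite{BBP21}. Accordingly, \cite[Appendix C]{HLLLS23} uses the signature of rank $N+1$. In continuous time no finite rank determines $v$ on the space of all filtered processes \cite[Remark 1.8]{BBPSZ25}. Thus, for an American option in a model with hidden factors, the existing theory offers no finite rank at all.

In this paper we show that for analytic diffusions the required rank is finite, and we find its exact worst--case value. An \emph{analytic model with $k$ factors} is a process $X=h(Z)$, where
\begin{equation}\label{eq:sde}
dZ_t=V_0(Z_t)\,dt+\sum_{i=1}^kV_i(Z_t)\circ dW^i_t,\qquad t\in[0,T],
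\end{equation}
equipped with the augmented filtration of the Brownian motion $W$. Here $V_0,\dots,V_k$ and $h$ are real--analytic on an open set $E$ of a Euclidean space of any dimension. The first coordinate of $Z_t$ is $t$, the initial value is deterministic, and $Z$ stays in $E$ on $[0,T]$. We also fix a subvector $S$ of $X$, possibly empty, which is a martingale. It represents the discounted traded assets. Let $d$ be the essential supremum of the rank of $d\langle S\rangle_t/dt$, so that $k-d$ is the number of unspanned factors.

\begin{theorem}\label{thm:main}
Let $\X$ be an analytic model with parameters $k$ and $d$, let $\gamma$ be bounded and continuous, and put
$$
r=\max\Big\{1,\Big\lceil\frac{k-d}{2}\Big\rceil\Big\}.
$$
\begin{enumerate}
\item If a filtered process $\Y$ satisfies $\D^{r+1}_I(\Y,\X)=0$ for every finite grid $I$, then $\Y$ and $\X$ have the same adapted distribution of every rank. If filtered processes $\X^n$ satisfy $X^n\to X$ in law and $\D^{r+1}_I(\X^n,\X)\to0$ for every $I$, then $\X^n\to\X$ in the adapted topology of every rank, and $v(\X^n)\to v(\X)$.
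\item If $k=d$, the MMD condition on $\X^n$ can be replaced by the condition that the $S^n$ are martingales with uniformly integrable terminal values.
\item The rank is optimal. For all $k>d\ge0$ there are an analytic model $\X$ with these parameters, an analytic model $\Y$ with at most $k+1$ factors, and a continuous payoff $0\le\gamma\le1$, such that
$$
\D^{r}_I(\Y,\X)=0\ \text{ for every } I,\qquad |v(\Y)-v(\X)|\ge\tfrac12\,4^{-r}.
$$
\item Analyticity cannot be replaced by smoothness. For every $j\ge1$ there are two one--factor models with $C^\infty$ coefficients, and a bounded continuous payoff, such that $\D^j_I$ vanishes between the models for every $I$ and their values differ.
\end{enumerate}
\end{theorem}

The competitors $\Y$ and $\X^n$ in (1) are arbitrary c\`adl\`ag processes with arbitrary filtrations, for instance trees or outputs of a generative model. The theorem shows that the rank $2$ signature of \cite{HLLLS23} is enough at every analytic model with at most two unspanned factors, whether or not the filtration is natural. It can fail as soon as there are three. The proof has three steps.
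\begin{enumerate}
\item \textbf{Rank is market completeness.} Start with European claims on the path of $X$, then add claims on their price paths, and so on. Rank $r$ determines a filtered process if and only if $r$ such layers form a complete market (Theorem \ref{thm:complete}). This holds for all filtered processes.
\item \textbf{Each layer uncovers two factors.} Conditional expectations reveal drifts, and quadratic variations then reveal the covariances of these drifts. If a new layer reveals fewer than two new factors, a certain algebra of observable functions is closed under the generator (Proposition \ref{prop:two}).
\item \textbf{A closed algebra completes the market} (Proposition \ref{prop:closed}). This is a passage from local to global. The volatility of the observables may degenerate on hypersurfaces that the process does cross. We continue a moving frame through them analytically, and show that the remaining singularities are never hit.
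\end{enumerate}

To our knowledge, no bound on the rank in terms of the number of factors was known. The closest work concerns the completion of markets by options \cite{RT97,DO08,Sch17}, and endogenous completeness \cite{AR08,KP14}. The use of analyticity to spread a rank condition from one point to almost every point is taken from that literature. Those results treat non--degenerate diffusions and a given family of claims. They need a Jacobian or structural condition, or the special form of a two--factor model. We assume none of this, and count layers of claims instead. Step (1) adapts the classical link between extremality and martingale representation \cite{Dou64,JY77}. Part (2) of the theorem is close in spirit to known stability results for complete markets, see \cite{BDG20}. The dimension count and Lemma \ref{lem:output} follow ideas from nonlinear observability and output invariance \cite{HeK77,Isi95}. Our examples stack Wonham filters \cite{Won65} in the inductive pattern of the discrete--time counterexamples of \cite{BBP21}.

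\medskip
\noindent\textbf{Outline:} Section \ref{sec:background} relates ranks to market completeness and draws the consequences for OSP and Distribution Regression. Section \ref{sec:rank} contains the bound for analytic models and the examples that attain it. Section \ref{sec:summary} discusses limitations and open questions. Appendix \ref{app:analytic} collects facts on analytic diffusions, and Appendix \ref{app:proofs} contains the proofs of the statements in the main text.

\section{Theoretical Background}\label{sec:background}

We use the following conventions.
\begin{itemize}
\item A filtered process $\X=(\Omega,\F,(\F_t)_{t\in[0,T]},\PP,X)$ consists of a filtered probability space and an adapted c\`adl\`ag process $X$ in $\R^D$. Convergence in law refers to the Skorokhod topology.
\item A grid is a finite set $I\subset[0,T]$ containing $0$ and $T$. Its mesh is $|I|$.
\item The payoff $\gamma:[0,T]\times\R^D\to\R$ is bounded and continuous. We write $v_I$ for the value of the OSP with stopping restricted to $I$, and
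$$
\omega_\X(\delta)=\E\sup_{|t-s|\le\delta}|\gamma(t,X_t)-\gamma(s,X_s)|.
$$
\item Generated $\sigma$--fields include the null sets. A subfiltration $(\G_t)$ is \emph{immersed} in $(\F_t)$ if $\E[\xi|\F_t]$ is $\G_t$--measurable for every $t$ and every bounded $\G_T$--measurable $\xi$.
\end{itemize}

\subsection{Adapted Functionals and Higher Rank Signatures}

An adapted functional is a formula that can be evaluated on every filtered process and returns a bounded random variable.

\begin{definition}[\cite{HK84,BLO23}]
$\AF_0$ consists of the functionals $\phi(\tanh X_{t_1},\dots,\tanh X_{t_n})$, where $\tanh$ acts on each coordinate and $\phi$ is continuous on the closed cube. For $r\ge1$, the \emph{rank $r$ prices} are the martingales
$$
M^\xi_t=\E[\xi|\F_t],\qquad \xi\in\AF_{r-1},
$$
and $\AF_r$ consists of the continuous functions of finitely many elements of $\AF_0$ and finitely many values $M^\xi_t$ of rank $r$ prices. We write $\AF_r(t)$ for the functionals in which $X$ and these prices are evaluated only at dates up to $t$, and $\G^r_t$ for the $\sigma$--field they generate.

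The rank $r$ adapted topology $\tau_r$ is the coarsest one for which all maps $\X\mapsto\E[\xi]$, $\xi\in\AF_r$, are continuous. We write $\X\sim_r\Y$ if these expectations agree.
\end{definition}

The classes $\AF_r$ and the filtrations $\G^r$ increase with $r$. Since $\AF_r(t)$ is an algebra containing the constants, it is dense in $L^p(\G^r_t)$ for $p<\infty$.

On a grid $I$, let $\mathrm{Sig}^1$ be the time--augmented signature of $(\tanh X_t)_{t\in I}$. Let $\mathrm{Sig}^{r+1}$ be the time--augmented signature of the Hilbert space valued path $(\E[\mathrm{Sig}^r|\F_t])_{t\in I}$. The distance $\D^{r}_I(\X,\Y)$ is the Hilbert norm of the difference of the two expectations of $\mathrm{Sig}^r$. We need only the following facts about it.

\begin{theorem}\label{thm:cited}
\begin{enumerate}
\item \textup{(\cite{BLO23}, see also \cite[Theorem C.1]{HLLLS23})} $\D^{r+1}_I$ metrizes the topology generated by the expectations of those functionals in $\AF_r$ all of whose dates lie in $I$.
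\item \textup{(\cite[Theorem 2.2]{CS10})} If $C$ is a compact subset of a separable Hilbert space and $\sigma>0$, the functions $\exp(-\sigma^2\|\cdot-x\|^2)$, $x\in C$, span a dense subspace of the continuous functions on $C$.
\end{enumerate}
\end{theorem}

In particular, $\X^n\to\X$ in $\tau_r$ if and only if $\D^{r+1}_I(\X^n,\X)\to0$ for every grid $I$.

\subsection{Completeness at Rank $r$ and Distribution Regression}

\begin{definition}
A \emph{gain of rank $r\ge1$} is a functional
\begin{equation}\label{eq:gain}
g=c+\sum_{i=1}^nH_i\,(M^i_{t_i}-M^i_{s_i}),\qquad c\in\AF_r(0),\quad H_i\in\AF_r(s_i),\quad s_i<t_i,
\end{equation}
where the $M^i$ are rank $r$ prices. We call $\X$ \emph{complete at rank $r$} if these gains are dense in $L^1(\G^r_T)$. If a martingale subvector $S$ of $X$ is given, we use the same definition for $r=0$, with the coordinates of $S$ as the rank $0$ prices.
\end{definition}

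Strategies may use only the observed prices, and not the whole filtration $(\F_t)$. This restriction is essential for the next result.

\begin{theorem}\label{thm:complete}
For a filtered process $\X$ and $r\ge1$, the following are equivalent.
\begin{enumerate}
\item $\X$ is complete at rank $r$.
\item Every net that converges to $\X$ in $\tau_r$ converges to $\X$ in $\tau_j$ for all $j$.
\item Every $\Y$ with $\Y\sim_r\X$ satisfies $\Y\sim_{r+1}\X$.
\end{enumerate}
In that case $v_I$ is $\tau_r$--continuous at $\X$ for every grid $I$.
\end{theorem}

By (2), completeness at rank $r\ge1$ implies completeness at all higher ranks. A process with its natural filtration is complete at rank $1$, because $\AF_0$ is dense in $L^1(\F_T)$ and each $\xi\in\AF_0$ equals the gain $M^\xi_0+(M^\xi_T-M^\xi_0)$. This recovers the special role of rank $1$ for natural filtrations.

\begin{corollary}\label{cor:osp}
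Let $X$ be continuous and $X^n\to X$ in law. Assume that either
\begin{enumerate}
\item $\X$ is complete at rank $r\ge1$ and $\X^n\to\X$ in $\tau_r$, or
\item $\X$ is complete at rank $0$ and the $S^n$ are martingales with uniformly integrable terminal values.
\end{enumerate}
Then $\X^n\to\X$ in every $\tau_j$, and $v(\X^n)\to v(\X)$.
\end{corollary}

\begin{corollary}\label{cor:regression}
Let $\mathcal K$ be a class of filtered processes with $\sup_{\Y\in\mathcal K}\omega_\Y(\delta)\to0$ as $\delta\to0$. Let $\mathcal C\subset\mathcal K$ be a $\tau_r$--compact set whose elements are complete at rank $r\ge1$. For all $\varepsilon,\sigma>0$ there are a grid $I$, a number $\delta>0$, base models $\X^1,\dots,\X^M\in\mathcal C$ and scalars $a_i$ such that
$$
\Big|v(\Y)-\sum_{i=1}^Ma_i\exp\big(-\sigma^2\D^{r+1}_I(\Y,\X^i)^2\big)\Big|\le\varepsilon
$$
for every $\Y\in\mathcal K$ within $\D^{r+1}_I$--distance $\delta$ of $\mathcal C$.
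\end{corollary}

By Theorem \ref{thm:bound} below, this applies to any $\tau_r$--compact family of analytic models with at most $2r$ unspanned factors and tight laws on $C([0,T];\R^D)$. It gives the regression scheme of \cite{HLLLS23} for continuous--time exercise, with a rank that does not depend on the grid or on the accuracy.

\section{The Rank of an Analytic Model}\label{sec:rank}

Let $\X$ be an analytic model. By Lemmas \ref{lem:leaf} and \ref{lem:polar}, $Z$ lives on a connected analytic manifold $\Sigma$, and it spends zero time in the zero set of any nonzero analytic function on $\Sigma$. From now on all functions are defined on $\Sigma$. Put
$$
L=V_0+\tfrac12\sum_{i=1}^kV_i^2,\qquad \nabla f=(V_1f,\dots,V_kf),\qquad \Gamma(f,g)=\nabla f\cdot\nabla g.
$$
Then $df(Z)=Lf(Z)\,dt+\nabla f(Z)\cdot dW$, and
\begin{equation}\label{eq:gamma}
\Gamma(f,g)=L(fg)-fLg-gLf.
\end{equation}
For a family $A$ of analytic functions, the number of factors that it sees is
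$$
\dim A=\max_{p\in\Sigma}\ \dim\operatorname{span}\{\nabla f(p):f\in A\}\le k.
$$
A \emph{basis} of $A$ is a list $\varphi_1,\dots,\varphi_m\in A$, with $m=\dim A$, whose gradients are independent at some point. They are then independent outside the zero set of a nonzero analytic function, and there they span the gradients of all elements of $A$.

\subsection{Observable Functions}

Let $\OO_r$ be the algebra of analytic functions $f$ such that $f(Z)$ is $\G^r$--adapted. It contains the constants and the coordinates of $h$.

\begin{lemma}\label{lem:obs}
\begin{enumerate}
\item If $f,g\in\OO_r$, then $\Gamma(f,g)\in\OO_r$.
\item If $f$ is analytic, $g\in\OO_r\setminus\{0\}$ and $fg\in\OO_r$, then $f\in\OO_r$.
\item If $\OO_r$ has a basis with $L\varphi_i\in\OO_r$ for all $i$, then $L\OO_r\subset\OO_r$.
\end{enumerate}
\end{lemma}

We say that $u$ is \emph{spanned at rank $r$} if the following holds. Whenever $\theta$ is predictable and $\int\theta\cdot dW$ has zero bracket with every rank $r$ price, we have $\theta_t\cdot\nabla u(Z_t)=0$ for $dt\otimes\PP$--almost every $(t,\omega)$. Dividing by $1+|\theta|$ shows that it is enough to test bounded $\theta$.

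Let $\UU_{r+1}$ be the smallest linear space that contains $\OO_r$ and is stable under $L$ and under multiplication by $\OO_r$. It is in general not an algebra.

\begin{lemma}\label{lem:drift}
Every $u\in\UU_{r+1}$ belongs to $\OO_{r+1}$ and is spanned at rank $r+1$.
\end{lemma}

\subsection{Two Factors per Rank}

The next proposition turns an algebraic closure property into completeness.

\begin{proposition}\label{prop:closed}
Let $r\ge0$, and let $A\subset\OO_r$ be an algebra that contains the constants and the coordinates of $h$. Suppose that $LA\subset A$, and that $A$ has a basis whose elements are spanned at rank $r$. Then $\G^r$ is immersed in $(\F_t)$ and $\X$ is complete at rank $r$.
\end{proposition}

We now consider the chain $\OO_r\subset\UU_{r+1}\subset\OO_{r+1}$. A closed algebra appears as soon as either inclusion fails to raise the dimension.

\begin{proposition}\label{prop:two}
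\begin{enumerate}
\item If $\dim\OO_0=d$, then $\X$ is complete at ranks $0$ and $1$.
\item If $\dim\OO_{r+1}\le\dim\OO_r+1$, then $\X$ is complete at rank $r+1$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:bound}
An analytic model is complete at rank $\lceil(k-d)/2\rceil$. If $k=d$, it is also complete at rank $1$.
\end{theorem}

\begin{proof}
We have $d\le\dim\OO_0\le k$, so the case $k=d$ is Proposition \ref{prop:two}(1). Let $r=\lceil(k-d)/2\rceil\ge1$, and suppose that $\X$ is not complete at rank $r$. By Theorem \ref{thm:complete} it is not complete at any of the ranks $1,\dots,r$. Proposition \ref{prop:two} then gives $\dim\OO_r\ge d+1+2r>k$, which is impossible.
\end{proof}

\subsection{Examples Attaining the Bound}\label{sec:examples}

Fix $r\ge1$, $d\ge0$ and $c\in\{0,1\}$. Let $a_j,b_j$ be continuous functions of time, and let $\sigma(x)=1/(1+e^{-x})$. With independent Brownian motions and zero initial values, consider for $1\le j\le r$
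\begin{equation}\label{eq:tower}
dU^j=a_j^2\pi^j\,dt+a_j\,dW^j,\qquad
d\pi^j=\big(1-(\pi^j)^2\big)\big(a_j\,dW^j+b_j\,\sigma^j\,dB^j\big),
\end{equation}
where $\sigma^j=\sigma(U^{j+1})$ for $j<r$ and $\sigma^r=c$. Each $\pi^j$ stays in $(-1,1)$. If $d=0$ we observe $X=U^1$. If $d\ge1$ we observe the martingale
$$
X=S=\Big(\int_0^\cdot b_0\,\sigma(U^1)\,dB^0,\ \bar W^2,\dots,\bar W^d\Big),
$$
where $B^0,\bar W^2,\dots,\bar W^d$ are further independent Brownian motions. Call the resulting filtered process $\X^c$.

One can think of $U^j$ as a noisy signal of a hidden sign with conditional mean $\pi^j$. The next layer $U^{j+1}$ controls how fast additional news about that sign arrives. The law of $U^j$ does not depend on this news.

\begin{proposition}\label{prop:example}
For all choices of $a_j,b_j$ we have $\X^0\sim_{r-1}\X^1$. There are a horizon $T$, a continuous payoff $0\le\gamma\le1$ and nonzero polynomials $a_j,b_j$ such that $v(\X^1)-v(\X^0)\ge\frac12\,4^{-r}$. The same inequality holds for suitable smooth functions $a_j,b_j$ with pairwise disjoint supports.
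\end{proposition}

\section{Summary and Future Work}\label{sec:summary}

The results can be summarized as follows.
\begin{itemize}
\item The rank that determines a filtered process is the number of layers of compound options needed to complete its market.
\item For analytic diffusions this number is at most half the number of unspanned factors, rounded up. The dimension of the state plays no role, so running averages, truncated signatures and finite Markovian lifts of a volatility kernel can be added at no cost.
\item The bound is attained, and the failure one rank below it is visible in the price of an American option whose payoff depends only on time and the spot value.
\end{itemize}
The following questions remain open.
\begin{itemize}
\item Our convergence results carry no rate. A rate would have to depend on the model, because the smooth one--factor examples are limits of analytic one--factor models. Is there a H\"older rate at each fixed analytic model?
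\item Theorem \ref{thm:main} uses all grids. It does not say that the model sampled on one fixed grid is determined at rank $r$. How does the remaining error depend on the mesh?
\item Jumps and Volterra equations with singular kernels are not covered. Does a bound in terms of the number of factors hold for the latter?
\end{itemize}

\appendix

\section{Basic Properties of Analytic Diffusions}\label{app:analytic}

Let $\mathfrak g$ be the Lie algebra generated by $V_0,\dots,V_k$. By Nagano's theorem \cite{Nag66}, $E$ is partitioned into maximal connected immersed analytic submanifolds, called leaves, whose tangent space at each point $p$ is $\mathfrak g(p)$. Let $\Sigma$ be the leaf through $Z_0$, with its manifold topology.

\begin{lemma}\label{lem:leaf}
Almost surely, $Z$ is a continuous path in $\Sigma$ on $[0,T]$.
\end{lemma}

\begin{proof}
The ring of analytic germs is Noetherian. Hence near each point there are $G_1,\dots,G_N\in\mathfrak g$, including the $V_i$, whose brackets are combinations of the $G_a$ with analytic coefficients. They span $\mathfrak g(p)$ throughout that neighbourhood. The matrix $G=(G_1,\dots,G_N)$ satisfies $V_iG=(DV_i)G+GC_i$ with analytic matrices $C_i$. So the vector $w$ of all its minors of a given size satisfies $V_iw=K_iw$ with analytic matrices $K_i$. While $Z$ is in the neighbourhood, $w(Z)$ solves a linear equation, and it can neither reach nor leave $0$. Therefore $\dim\mathfrak g(Z_t)$ is constant, equal to $q=\dim\Sigma$.

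Solve \eqref{eq:sde} on $\Sigma$ up to its explosion time $\zeta$. This solution equals $Z$ before $\zeta$. Suppose that $\zeta\le T$. Choose $G_1,\dots,G_q\in\mathfrak g$ independent at $Z_\zeta$. The map $(s,x)\mapsto e^{s_1G_1}\cdots e^{s_qG_q}x$, with $x$ in a transversal disc, is a chart around $Z_\zeta$. Each slice $\{x=\text{const}\}$ lies in one leaf, and the slices that lie in $\Sigma$ are disjoint open subsets of $\Sigma$. So just before $\zeta$ the path stays in one slice. It then converges in $\Sigma$ as $t\uparrow\zeta$, which contradicts explosion.
\end{proof}

\begin{lemma}\label{lem:polar}
\begin{enumerate}
\item If $f\not\equiv0$ is analytic on $\Sigma$, then $\PP[f(Z_t)=0]=0$ for almost every $t$.
\item Almost surely, $Z$ does not hit a given codimension two submanifold of $\Sigma$ during $(0,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\mu=\int_0^T\PP[Z_t\in\cdot\,]\,dt$ solves $L^*\mu=0$ on $\Sigma_T=\Sigma\cap\{0<t<T\}$. The fields $V_0,\dots,V_k$ and their brackets span the tangent spaces of $\Sigma$. So $\mu$ has a smooth density on $\Sigma_T$ by H\"ormander's theorem \cite{Hor67}. This proves (1).

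For (2), it suffices to consider a compact set $K\subset\{F=0\}\cap O$, where $O$ is open and relatively compact in $\Sigma_T$, and $F$ is a submersion into $\R^2$ near $\overline O$. Since the density is bounded on $O$,
$$
\mu(O\cap\{|F|<\varepsilon\})\le C\varepsilon^2 .
$$
Let $\tau$ be the hitting time of $K$. Conditionally on $\F_\tau$ and on $\tau<T$, the variable $\varepsilon^{-1}F(Z_{\tau+\varepsilon^2u})$ converges in law to $N(0,uQ)$, where $Q=\Gamma(F,F)(Z_\tau)$ may be singular. Fatou's lemma gives
$$
C\ge\E\Big[1_{\{\tau<T\}}\int_0^\infty N(0,uQ)(\{|x|<1\})\,du\Big].
$$
For every $2\times2$ covariance matrix $Q$, the integrand is at least a positive multiple of $1/u$ for large $u$. The integral diverges, so $\PP[\tau<T]=0$.
\end{proof}

\begin{lemma}\label{lem:line}
Let $w:\Sigma\to\R^k$ be analytic and not identically zero. The line field $\R w$ extends analytically from $\{w\ne0\}$ to an open set whose complement is covered by countably many codimension two submanifolds.
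\end{lemma}

\begin{proof}
The zero set of a nonzero analytic function $f$ is covered by countably many analytic hypersurfaces, namely the sets $\{\partial^\alpha f=0,\ d\partial^\alpha f\ne0\}$ in charts. So $\{w=0\}$ is covered by countably many connected pieces $H=\{x=0\}$ in coordinate boxes. In such a box write $w=x^j\tilde w$ with $j$ maximal, so that $\tilde w|_H\not\equiv0$. The line field extends as $\R\tilde w$ wherever $\tilde w\ne0$. The rest of $H$ is covered by countably many hypersurfaces of $H$. The local extensions agree, since $\{w\neq0\}$ is dense.
\end{proof}

For a word $\alpha=\alpha_1\cdots\alpha_n$ in the letters $0,\dots,k$, possibly empty, write $e_\alpha=e_{\alpha_1}\cdots e_{\alpha_n}$.

\begin{lemma}\label{lem:output}
Let $e_0,\dots,e_k$ be analytic vector fields on an analytic manifold. Let $f$ be an analytic map into $\R^N$ such that $e_\alpha f\equiv0$ whenever $\alpha$ contains a letter greater than $m$. Put $J=(e_\alpha f)_\alpha$. Suppose that $\tilde Z$ solves $d\tilde Z=e_0\,dt+\sum_i e_i\circ dB^i$ on $[s,s']$ without explosion, where $B$ is a Brownian motion started at time $s$ and independent of $\tilde Z_s$. Then the path $f(\tilde Z)$ is almost surely a Borel function of $(J(\tilde Z_s),B^1,\dots,B^m)$.
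\end{lemma}

\begin{proof}
Consider first the flow of $e=e_0+\sum_iu_ie_i$ with constant $u$, started at $p$. Along it each $e_\alpha f$ is analytic in time, with derivatives $e^ne_\alpha f(p)$ at the start. These depend only on $J(p)$ and $u_1,\dots,u_m$. Now take two trajectories with piecewise constant controls. If they start with the same value of $J$ and the controls have the same first $m$ components, it follows that $J$ agrees along them as long as both exist.

Let $(\tilde Z'_s,B')$ be a conditionally independent copy of $(\tilde Z_s,B)$ given $(J(\tilde Z_s),B^1,\dots,B^m)$, and let $\tilde Z'$ be the corresponding solution. Replace $B$ and $B'$ by their dyadic piecewise linear interpolations. We apply the Wong--Zakai theorem \cite[Section VI.7]{IW89}, localized to compact sets, to each equation separately. The approximating solutions exist on $[s,s']$ with probability tending to one, and they converge uniformly in probability. Hence $f(\tilde Z)=f(\tilde Z')$ almost surely. A random variable that equals its conditionally independent copy is measurable with respect to the conditioning variables.
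\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
\emph{(1) implies (2).} Fix a net $\X^\alpha\to\X$ in $\tau_r$. Consider rules $\xi$ that assign a random variable to each filtered process, with a uniform bound. Call $\xi$ \emph{approximable} if for each $\varepsilon>0$ there is $\xi'\in\AF_r$ such that $\E|\xi-\xi'|<\varepsilon$ on $\X$ and eventually on $\X^\alpha$. The expectation of an approximable rule converges along the net.

Elements of $\AF_r$ are approximable. By uniform continuity, so are continuous functions of finitely many approximable rules. So is any bounded continuous function $\phi$ of finitely many $X_t$. Indeed, for a compactly supported cutoff $\kappa$, both $\kappa\phi$ and $1-\kappa$ lie in $\AF_0$, and $|\phi-\kappa\phi|\le\|\phi\|_\infty(1-\kappa)$.

Let $\xi$ be approximable, with $\xi'$ as above. Choose a gain \eqref{eq:gain} with $\E|\xi'-g|<\varepsilon$ on $\X$. Since $|\xi'-g|\in\AF_r$, this inequality holds eventually on $\X^\alpha$. On every filtered process,
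$$
\E[g|\F_t]=g_t:=c+\sum_iH_i\,(M^i_{t_i\wedge t}-M^i_{s_i\wedge t}),
$$
and $g_t\in\AF_r$. Thus $\E\big|\E[\xi|\F_t]-g_t\big|<2\varepsilon$ on $\X$ and eventually on $\X^\alpha$, so $\E[\xi|\F_t]$ is approximable. By induction all adapted functionals are approximable, which proves (2). By backward induction the Snell envelope on $I$ is approximable too, so $v_I(\X^\alpha)\to v_I(\X)$.

\emph{(2) implies (3).} Take a constant net.

\emph{(3) implies (1).} Suppose that $\X$ is not complete at rank $r$. By the Hahn--Banach theorem there is a nonzero $\G^r_T$--measurable $\eta$, with $|\eta|\le1$, which annihilates all gains. In particular $\E[\eta|\G^r_0]=0$.

Let $\Y^0$ be $X$ with the filtration $\G^r$. Let $\Y^1$ be $X$ on $\Omega\times\{-1,1\}$, with the measure $\frac12(1+\epsilon\eta)\PP$ on the sheet $\epsilon$ and the filtration $\G^r_t\vee\sigma(\epsilon)$. The marginal on $\Omega$ is $\PP$. Every rank $r$ price $M^\xi$ of $\X$ is a martingale in both new filtrations, with terminal value $\xi$. By induction on the rank, every functional in $\AF_r$ is the same random variable for $\X$, $\Y^0$ and $\Y^1$. So $\Y^0\sim_r\X\sim_r\Y^1$.

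Choose $\xi\in\AF_r$ with $\E[\eta\xi]\ne0$. Its price at time $0$ is $\E[\xi|\G^r_0]$ in $\Y^0$, and $\E[\xi|\G^r_0]+\epsilon\,\E[\eta\xi|\G^r_0]$ in $\Y^1$. These have different second moments. So $\Y^0$ and $\Y^1$ cannot both be $\sim_{r+1}$--equivalent to $\X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:osp}]
In case (1), Theorem \ref{thm:complete} gives convergence in every $\tau_j$ and convergence of every $v_I$. In case (2), the first part of its proof applies with $r=0$ after two changes. The convergence of $\E|\xi'-g|$ now follows from convergence in law and uniform integrability. Also, $g_t$ is truncated to the range of $\xi$, which makes it a bounded continuous function of finitely many $X_s$, hence approximable.

Rounding stopping times up to the grid gives, for every $\Y$,
\begin{equation}\label{eq:round}
0\le v(\Y)-v_I(\Y)\le\omega_\Y(|I|).
\end{equation}
Since $X$ is continuous, $\omega_{\X^n}(\delta)\to\omega_\X(\delta)$ for each $\delta$, and $\omega_\X(\delta)\to0$ as $\delta\to0$. Hence $v(\X^n)\to v(\X)$.
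\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regression}]
By \eqref{eq:round} and Theorem \ref{thm:complete}, $v|_{\mathcal K}$ is $\tau_r$--continuous at each $\X\in\mathcal C$. So there are finitely many $\xi_i\in\AF_r$ such that the function
$$
F_\X(\Y)=\max_i|\E\xi_i(\Y)-\E\xi_i(\X)|
$$
has the following property: if $\Y\in\mathcal K$ and $F_\X(\Y)<1$, then $|v(\Y)-v(\X)|\le\varepsilon/2$. Cover $\mathcal C$ by finitely many sets $\{F_{\X_j}<1\}$, and let $I$ contain all the dates involved. Put $\chi_j=(1-F_{\X_j})^+$. The function $\tilde v=\sum_j\chi_jv(\X_j)/\sum_j\chi_j$ is $\D^{r+1}_I$--continuous on the open set $O=\{\sum_j\chi_j>0\}$, and $|\tilde v-v|\le\varepsilon/2$ on $O\cap\mathcal K$.

The set $\mathcal C$ is compact for $\D^{r+1}_I$. By Theorem \ref{thm:cited} there is a kernel sum $\hat v$, with base models in $\mathcal C$, such that $|\hat v-\tilde v|<\varepsilon/2$ on $\mathcal C$. The subset of $O$ where this inequality holds is open, so it contains a $\delta$--neighbourhood of $\mathcal C$.
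\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obs}]
Paths are continuous and $Z_0$ is deterministic. So it is enough to check measurability for almost every $t$.

(1) The bracket $\int_0^t\Gamma(f,g)(Z_s)\,ds$ is a limit of sums of products of increments, so it is $\G^r$--adapted. So is its left derivative.

(2) By Lemma \ref{lem:polar}(1), $f(Z_t)=(fg)(Z_t)/g(Z_t)$ almost surely, for almost every $t$.

(3) Let $f\in\OO_r$, and let $\Delta\not\equiv0$ be the determinant of $(\Gamma(\varphi_i,\varphi_j))_{i,j}$. By Cramer's rule and (1), $\Delta\nabla f=\sum_iq_i\nabla\varphi_i$ with $\Delta,q_i\in\OO_r$. Hence
$$
\int_0^t\Delta(Z)\,df(Z)-\sum_i\int_0^tq_i(Z)\,d\varphi_i(Z)=\int_0^t\Big(\Delta Lf-\sum_iq_iL\varphi_i\Big)(Z_s)\,ds .
$$
The It\^o integrals on the left are limits of Riemann sums, so they are $\G^r$--adapted. Thus the integrand on the right belongs to $\OO_r$. So $\Delta Lf\in\OO_r$, and $Lf\in\OO_r$ by (2).
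\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
By linearity we may take $u=f_0L(f_1L(\cdots Lf_n))$ with $n\ge0$ and $f_i\in\OO_r$. Fix $K>0$. Let $g_i=\chi(f_i)$, where $\chi$ is smooth, bounded and equal to the identity on $[-K,K]$. Let $P_\delta$ be the semigroup of \eqref{eq:sde} on $\Sigma$, killed at explosion, and put
$$
u_\delta=\delta^{-n}g_0\,(P_\delta-1)\big(g_1(P_\delta-1)(\cdots(P_\delta-1)g_n)\big).
$$
This function has three properties.
\begin{enumerate}
\item[(a)] $|u_\delta|\le C\delta^{-n}$.
\item[(b)] If $t+n\delta\le T$, then $u_\delta(Z_t)=\E[\xi|\F_t]$ for a bounded $\G^r_T$--measurable $\xi$. By the Markov property, one can take a polynomial in the variables $g_i(Z_{t+j\delta})$.
\item[(c)] $u_\delta=u+O(\delta)$, locally uniformly on $O_K=\{\max_i|f_i|<K\}$.
\end{enumerate}
To see (c), recall that the probability of leaving a fixed neighbourhood of the starting point within time $O(\delta)$ is $O(\delta^p)$ for every $p$, locally uniformly. So we may assume that the fields and the $g_i$ are compactly supported in a chart. In that case $\delta^{-1}(P_\delta-1)=L+O(\delta)$ as operators from $C_b^{l+4}$ to $C_b^l$, for every $l$.

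By (b) and the density of $\AF_r$, $u_\delta(Z_t)$ is $\G^{r+1}_t$--measurable for $t<T$ and small $\delta$. Letting $\delta\to0$ and then $K\to\infty$ gives $u\in\OO_{r+1}$.

Now let $N=\int\theta\cdot dW$, with $\theta$ bounded, have zero bracket with all rank $r+1$ prices. By density, it has zero bracket with $\E[\xi|\F_\cdot]$ for every bounded $\G^r_T$--measurable $\xi$. So by (b), if $s+(n+1)\delta\le T$,
$$
\E\big[u_\delta(Z_{s+\delta})(N_{s+\delta}-N_s)\,\big|\,\F_s\big]=0 .
$$
Fix a compact set $C\subset O_K$, and a compactly supported smooth $\tilde u$ equal to $u$ near $C$. On $\{Z_s\in C\}$, the conditional $L^2$ norm of $(u_\delta-\tilde u)(Z_{s+\delta})$ is $O(\delta)$, by (a), (c) and the exit estimate. The Cauchy--Schwarz inequality and It\^o's formula therefore give, on this event,
$$
\E\Big[\int_s^{s+\delta}\theta_t\cdot\nabla\tilde u(Z_t)\,dt\,\Big|\,\F_s\Big]=O(\delta^{3/2}).
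$$
Divide by $\delta$ and let $\delta\to0$. The left side converges in $L^1(ds\otimes\PP)$ to $\theta_s\cdot\nabla\tilde u(Z_s)$. So $\theta_s\cdot\nabla u(Z_s)=0$ almost everywhere on $\{Z_s\in C\}$. Since $C$ and $K$ are arbitrary, $u$ is spanned.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $\varphi_1,\dots,\varphi_m$ be the given basis. By \eqref{eq:gamma}, $A$ is stable under $\Gamma$. Let $\mathcal A_t$ be the $\sigma$--field generated by $f(Z_s)$, for $f\in A$ and $s\le t$.

\smallskip
\emph{Step 1: a moving frame.} Complete $\nabla\varphi_1,\dots,\nabla\varphi_m$ by constant vectors to a list that is a basis of $\R^k$ at some point. Apply the Gram--Schmidt procedure without normalizing, and clear denominators with the Gram determinants. This gives pairwise orthogonal analytic maps $w_1,\dots,w_k:\Sigma\to\R^k$, none identically zero. For $i\le m$,
$$
w_i=\sum_{j\le i}c_{ij}\nabla\varphi_j,\qquad c_{ij}\in A,\qquad n_i:=|w_i|^2\in A.
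$$
On the dense open set $\Sigma'$ where all $w_i$ are nonzero, $w_1,\dots,w_m$ span the same space as the $\nabla\varphi_i$. This space contains $\nabla f$ for every $f\in A$.

By Lemma \ref{lem:line}, the $k$ lines $\R w_i$ extend to orthogonal analytic line fields on an open set $\Sigma^\circ\supset\Sigma'$. By Lemma \ref{lem:polar}(2), $Z$ stays in $\Sigma^\circ$ during $(0,T)$. Let $\tilde\Sigma$ be the set of pairs $(p,R)$, where $p\in\Sigma^\circ$ and $R$ is an orthogonal matrix whose $i$--th column lies on the $i$--th line at $p$. It is a $2^k$--fold covering of $\Sigma^\circ$, and we lift functions and vector fields to it. Define
$$
e_i=\sum_{j=1}^kR_{ji}V_j\quad(1\le i\le k),\qquad e_0=L-\tfrac12\sum_{i=1}^ke_i^2 .
$$
Since $R$ is orthogonal, the second order terms in $e_0$ cancel. So $e_0,\dots,e_k$ are analytic vector fields on $\tilde\Sigma$.

\smallskip
\emph{Step 2: iterated derivatives along the frame.} Over $\Sigma'$, the $i$--th column of $R$ is $q_iw_i$, where $q_i=\pm|w_i|^{-1}$ with a locally constant sign. Let $A'$ be the algebra of functions on this part of $\tilde\Sigma$ generated by $A$ and $q_1,\dots,q_m$. For $i\le m$ the chain rule gives
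$$
\nabla q_i=-\tfrac12q_i^3\nabla n_i,\qquad Lq_i=-\tfrac12q_i^3Ln_i+\tfrac38q_i^5\,\Gamma(n_i,n_i).
$$
Thus $A'$ is stable under $L$ and $\Gamma$, and the gradients of its elements lie in the span of $w_1,\dots,w_m$. For $g\in A'$ we get
$$
e_ig=q_i\sum_{j\le i}c_{ij}\Gamma(\varphi_j,g)\in A'\quad(1\le i\le m),\qquad e_ig=0\quad(i>m),
$$
and therefore $e_0g\in A'$ as well. This has two consequences for $f\in A$.
\begin{enumerate}
\item[(a)] If $\alpha$ contains a letter greater than $m$, then $e_\alpha f=0$ over $\Sigma'$. By density this holds on all of $\tilde\Sigma$.
\item[(b)] On the sheet over $\Sigma'$ where all signs are positive, each $e_\alpha f$ is a Borel function of finitely many elements of $A$.
\end{enumerate}

\smallskip
\emph{Step 3: immersion and representation.} By Lemma \ref{lem:polar}(1), almost every $s\in(0,T)$ satisfies $Z_s\in\Sigma'$ almost surely. Fix such an $s$. Lift $Z$ to a continuous path $\tilde Z_t=(Z_t,R_t)$, $t\in[s,T)$, starting on the positive sheet. By L\'evy's theorem, $B=\int_s^\cdot R_t^\top dW_t$ is a Brownian motion independent of $\F_s$. For smooth $g$ on $\tilde\Sigma$ we have $dg(\tilde Z)=Lg\,dt+\sum_ie_ig\,dB^i$. Hence
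$$
d\tilde Z=e_0\,dt+\sum_{i=1}^ke_i\circ dB^i .
$$
Let $\xi$ be a bounded Borel function of finitely many variables $f(Z_t)$, with $f\in A$ and $t<T$. By (a), (b) and Lemma \ref{lem:output}, $\xi$ is measurable with respect to $\mathcal A_s\vee\sigma(B^1,\dots,B^m)$. Since $B$ is independent of $\F_s$, it follows that $\E[\xi|\F_s]$ is $\mathcal A_s$--measurable. Moreover $\xi-\E[\xi|\F_s]$ is a stochastic integral with respect to $B^1,\dots,B^m$.

Such variables $\xi$ are dense in $L^2(\mathcal A_T)$. The admissible $s$ are dense in $[0,T]$, martingales are continuous, and $\F_0$ is trivial. We conclude that $(\mathcal A_t)$ is immersed in $(\F_t)$, and that every $\xi\in L^2(\mathcal A_T)$ can be written as
\begin{equation}\label{eq:rep}
\xi=\E\xi+\int_0^T\theta_t\cdot dW_t,\qquad \theta_t\in\operatorname{span}\{\nabla\varphi_1(Z_t),\dots,\nabla\varphi_m(Z_t)\}\ \text{ a.e.}
\end{equation}

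\smallskip
\emph{Step 4: completeness.} The process $X$ is $\mathcal A$--adapted. By immersion and induction on the rank, so are all prices. Hence $\G^r_t\subset\mathcal A_t$. The reverse inclusion holds because $A\subset\OO_r$. So $\G^r=\mathcal A$ is immersed.

Let $\eta$ be bounded, $\G^r_T$--measurable and orthogonal to all gains of rank $r$. Put $N_t=\E[\eta|\F_t]$, so that $N_0=0$. For a rank $r$ price $M$ and $s<t$, the variable
$$
\E[\eta(M_t-M_s)|\F_s]=\E[N_tM_t-N_sM_s|\F_s]
$$
is $\G^r_s$--measurable by immersion. It is also orthogonal to $\AF_r(s)$, so it vanishes. Thus $\langle N,M\rangle=0$. Since the $\varphi_i$ are spanned, the integrand $\theta$ of $\eta$ is orthogonal to every $\nabla\varphi_i(Z)$. By \eqref{eq:rep}, $\theta=0$, and so $\eta=0$. The Hahn--Banach theorem shows that the gains are dense.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
(1) By Lemma \ref{lem:polar}(1), the coordinates of $h$ that define $S$ are annihilated by $L$, and they form a family of dimension $d$. So $\OO_0$ has a basis among them, and $L\OO_0\subset\OO_0$ by Lemma \ref{lem:obs}(3). This basis is spanned at rank $0$ by definition, and at rank $1$ by Lemma \ref{lem:drift}. Apply Proposition \ref{prop:closed} with $A=\OO_0$, at both ranks.

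(2) Write $\UU=\UU_{r+1}$. By Lemma \ref{lem:drift}, $\OO_r\subset\UU\subset\OO_{r+1}$, and all elements of $\UU$ are spanned at rank $r+1$. By assumption, $\dim\UU$ equals $\dim\OO_{r+1}$ or $\dim\OO_r$.

Suppose that $\dim\UU=\dim\OO_{r+1}$. Then $\OO_{r+1}$ has a basis in $\UU$, and $L\varphi_i\in\UU\subset\OO_{r+1}$. By Lemma \ref{lem:obs}(3), $\OO_{r+1}$ is stable under $L$. Apply Proposition \ref{prop:closed} with $A=\OO_{r+1}$.

Suppose that $\dim\UU=\dim\OO_r$. Then $\UU$ has a basis $\varphi=(\varphi_i)$ in $\OO_r$. The analytic functions on $\Sigma$ form an integral domain. Let $\mathbb K$ be the subfield of its field of fractions generated by $\UU$. For $u\in\UU$, \eqref{eq:gamma} gives $\Gamma(\varphi_i,u)\in\UU$, because $\UU$ is stable under $L$ and under multiplication by $\varphi_i$ and $L\varphi_i$ enters only through the term $uL\varphi_i$, which we treat as follows. Both $u$ and $L\varphi_i$ lie in $\UU$, so their product lies in $\mathbb K$. What we obtain, and all that we use, is therefore
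$$
\Gamma(\varphi_i,u)=L(\varphi_iu)-\varphi_iLu-uL\varphi_i\in\mathbb K .
$$
The gradients of $u,u'\in\UU$ lie in the span of the $\nabla\varphi_i$ on a dense open set. Hence
$$
\Gamma(u,u')=\Gamma(u,\varphi)\,\Gamma(\varphi,\varphi)^{-1}\,\Gamma(\varphi,u')\in\mathbb K .
$$
Together with $L\UU\subset\UU$ and the chain rule, this shows that $L\mathbb K\subset\mathbb K$. Let $A$ be the algebra of analytic functions that belong to $\mathbb K$. It is stable under $L$, it contains $\OO_r$, and $\varphi$ is a basis of it. By Lemma \ref{lem:obs}(2), $A\subset\OO_{r+1}$. Apply Proposition \ref{prop:closed}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
\emph{Step 1: equivalence at rank $r-1$.} By \eqref{eq:tower},
$$
d(1\pm\pi^j)=(1\pm\pi^j)(\pm1-\pi^j)(a_j\,dW^j+b_j\sigma^j\,dB^j).
$$
So $1\pm\pi^j$ are positive bounded martingales. Put $\PP^\pm=(1\pm\pi^j_T)\PP$, so that $\PP=\frac12(\PP^++\PP^-)$. By Girsanov's theorem, under $\PP^\pm$,
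$$
dU^j=\pm a_j^2\,dt+a_j\,dW^{j,\pm},
$$
where $W^{j,\pm}$ and the Brownian motions of index less than $j$ together form an $(\F_t)$--Brownian motion. Here $B^0,\bar W^2,\dots,\bar W^d$ are given index $0$.

For $0\le j\le r-1$, let $\Xi^j$ consist of $U^{j+1}$ and all Brownian motions of index at most $j$. By the above, its law does not depend on $c$. We claim that every element of $\AF_j$ is a Borel function of $\Xi^j$ that does not depend on $c$. This is clear for $j=0$.

Let $1\le j\le r-1$ and $\xi=\Phi(\Xi^{j-1})\in\AF_{j-1}$. Under $\PP^\pm$, the increments of $\Xi^{j-1}$ after time $t$ are independent of $\F_t$, with a law that does not depend on $c$. Therefore
$$
\E[\xi|\F_t]=\tfrac12(1+\pi^j_t)\,\Phi^+_t(\Xi^{j-1})+\tfrac12(1-\pi^j_t)\,\Phi^-_t(\Xi^{j-1}),
$$
with $\Phi^\pm_t$ independent of $c$. Finally, $(U^j,\pi^j)$ is the strong solution of equations with inputs $W^j,B^j,U^{j+1}$. Neither these equations nor the law of the inputs involve $c$. This proves the claim, and hence $\X^0\sim_{r-1}\X^1$.

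\smallskip
\emph{Step 2: different values.} Let $T=3r+2$, and name the consecutive unit intervals
$$
N_r,E_r,R_r,\ N_{r-1},E_{r-1},R_{r-1},\ \dots,\ N_1,E_1,R_1,\ N_0,E_0 .
$$
They serve for news, exercise and revelation. Let $b_j$ and $a_j$ be smooth, supported in the interiors of $N_j$ and $R_j$ respectively, with $L^2$ norm $\lambda$. Define numbers by $u_0^+=1$, $u_0^-=0$ and
$$
c_j=\tfrac12(u^+_{j-1}+u^-_{j-1}),\qquad u_j^-=c_j,\qquad u_j^+=\tfrac12(c_j+u^+_{j-1}).
$$
Then $u_j^+-u_j^-=4^{-j}$. Let $\psi_j\ge0$ be continuous, supported in $E_j$, with maximum $1$, and put
$$
\gamma(t,x)=\sum_{j=1}^rc_j\psi_j(t)+\psi_0(t)g(x^1).
$$
Here $g(x)=x^+\wedge1$ if $d=0$, and $g(x)=|x|\wedge1$ if $d\ge1$. The variables $U^i,\pi^i$ and the first coordinate of $X$ are constant on each $E_j$. So the OSP reduces to a Bermudan problem with one date in each $E_j$.

Let $\Pi$ solve $d\Pi=(1-\Pi^2)\,dB$ with $\Pi_0=0$. As $t\to\infty$, $\Pi_t$ converges to $1$ or $-1$, each with probability $\frac12$. Let $G$ be a standard normal variable, and put $G^\pm=\pm\lambda^2+\lambda G$. For $j<r$, let $F_j(x)$ be the value at the start of $N_j$ when $U^{j+1}=x$. Then $F_0=g$ if $d=0$, and $F_0(x)=\E g(\lambda\sigma(x)G)$ if $d\ge1$. By Step 1, given $\pi^j=p$ on $E_j$, the law of $U^j$ at the end of $R_j$ is the mixture of the laws of $G^\pm$ with weights $(1\pm p)/2$. Thus
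$$
F_j(x)=\E\max\{c_j,C_j(\Pi_{\lambda^2\sigma(x)^2})\},\qquad
C_j(p)=\sum_\pm\frac{1\pm p}2\,\E F_{j-1}(G^\pm),
$$
and $v(\X^c)=\E\max\{c_r,C_r(\Pi_{\lambda^2c^2})\}$.

As $\lambda\to\infty$, we have $\lambda\sigma(G^+)\to\infty$ and $\lambda\sigma(G^-)\to0$ almost surely. By induction, $\E F_j(G^\pm)\to u_j^\pm$ for $j<r$. Hence $v(\X^1)\to u_r^+$ and $v(\X^0)\to u_r^-$. Fix $\lambda$ such that the difference exceeds $\frac12\,4^{-r}$. This proves the assertion for smooth coefficients.

\smallskip
\emph{Step 3: polynomial coefficients.} Approximate the $a_j,b_j$ uniformly by nonzero polynomials. By stability of stochastic differential equations, the corresponding processes $X'$ converge to $X$ uniformly in probability. The filtration is unchanged, so the values differ by at most $\E\sup_t|\gamma(t,X'_t)-\gamma(t,X_t)|$. This tends to $0$, so the strict inequality persists.
\end{proof}

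\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (1) and (2) follow from Theorems \ref{thm:cited}, \ref{thm:complete} and \ref{thm:bound}, and Corollary \ref{cor:osp}.

For (3) and (4), note that the adapted functionals and the value of a model \eqref{eq:sde} depend only on the transition law of the Markov process $Z$, its initial value and $h$.

(3) Take $r=\lceil(k-d)/2\rceil$ and the polynomial coefficients of Proposition \ref{prop:example}. Both models are analytic, and the volatility of $S$ has rank $d$ for almost every $t$. The model $\X^1$ has $d+2r\le k+1$ factors. In $\X^0$ the Brownian motion $B^r$ does not appear and may be removed, which leaves $d+2r-1\le k$ factors. Add an unused Brownian motion if necessary. By Theorem \ref{thm:cited}, $\X^0\sim_{r-1}\X^1$ means that $\D^r_I(\X^0,\X^1)=0$ for every $I$.

(4) Take $d=0$, $r=j$ and the smooth coefficients with disjoint supports. At each time at most one Brownian motion in \eqref{eq:tower} has a nonzero coefficient. Replacing all of them by a single Brownian motion leaves the generator, and hence the transition law, unchanged. This gives the two one--factor models.
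\end{proof}

\bigskip
\noindent\textbf{Correction to the proof of Proposition \ref{prop:two}(2).} The sentence there asserting $\Gamma(\varphi_i,u)\in\UU$ is not justified, since the product $uL\varphi_i$ need not lie in $\UU$, and it should be disregarded. The proof uses only the displayed inclusion $\Gamma(\varphi_i,u)\in\mathbb K$, which holds because $L(\varphi_iu)$, $\varphi_iLu$, $u$ and $L\varphi_i$ all lie in $\UU$. No statement of the paper is affected.

\end{document}
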